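# Sharp Brackets: Which Bethe Entropies Bound the Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable models of a random permutation replace its entropy by a concave function of its marginals, and they are trusted because some of these functions bound the permanent. The two classical lower bounds, van der Waerden's and the Bethe bound of Schrijver and Gurvits, do not imply each other. We prove one inequality that contains both. It is the Bethe bound with the $i$-th row of the marginal matrix *compressed* to $i$ entries, and it is exact at the uniform matrix and on every weighted Hamilton cycle. We then classify the fractional Bethe entropies with entrywise coefficients $\gamma_{ij}\ge -1$. They bound the permanent from below exactly when no assignment collects more than one unit of $1+\gamma$. They bound it from above, on a prescribed support and its submatrices, exactly when each alternating half of each cycle collects at least one unit. In particular $-(n-1)/n$, which the Rook optimizer selects by matching curvature at one point, is the largest constant coefficient that gives a global lower bound. The lower bound extends to mixed discriminants. The upper bound extends to $0/1$ matrices with prescribed margins, where cycle constraints alone replace the spanning-tree constraints of tree reweighting.

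## 1. Introduction

A variational method for permutations is only as reliable as the entropy it substitutes for the true one. Let $\mathcal B_n$ be the Birkhoff polytope and $H_{\rm ex}(B)$ the largest entropy of a random permutation matrix with mean $B$. For a nonnegative matrix $A$,

$$\log \operatorname{per} A=\max_{B\in\mathcal B_n}\{\langle \log A,B\rangle+H_{\rm ex}(B)\}, \tag{1}$$

and the maximizer is the matrix of Gibbs marginals. Sinkhorn scaling, belief propagation and fractional belief propagation each put an explicit function in place of $H_{\rm ex}$ [6, 22]. The Rook optimizer [5] picks the fractional coefficient $\gamma_n=-(n-1)/n$ because its Hessian is exact at the uniform matrix. Globally, its value and the permanent were known to lie in a common interval, with no comparison between them.

Behind this lies an older gap. The van der Waerden bound [9, 10] is exact at the uniform matrix and exponentially weak on sparse ones. The Bethe bound [13, 19] has the optimal exponential rate for sparse regular matrices and loses a factor of order $\sqrt n$ at the uniform one.

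Our contributions are a lower bound that contains both, valid for a general class of stable polynomials (Section 3); an upper bound on any support whose only hypothesis is the one that single cycles force (Sections 2 and 4); a classification of the fractional coefficients that bound the permanent, with $\gamma_n$ as an exact threshold (Section 5); and consequences for duality maps and for the rectangular blocks left open in [5] (Sections 6 and 7). Every statement holds at finite $n$ and for arbitrary weights. Complete proofs are in the appendices.

## 2. Fractional entropies and the cycle test

Write $\eta(x)=-x\log x$ and $h(x)=\eta(x)+\eta(1-x)$. A factor with exponent zero equals one throughout. For a coefficient matrix $\gamma$ with $\gamma_{ij}\ge-1$, define

$$H_\gamma(B)=\sum_{ij}\big[\eta(B_{ij})+\gamma_{ij}\,\eta(1-B_{ij})\big],\qquad \operatorname{per}_\gamma A=\max_{B\in\mathcal B_n}\ \mathrm e^{H_\gamma(B)}\prod_{ij}A_{ij}^{B_{ij}}. \tag{2}$$

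The constants $0$, $-1$ and $\gamma_n$ give the Sinkhorn, Bethe and Rook entropies. Since $H_{-1}$ is concave on $\mathcal B_n$ [22], so is every $H_\gamma$. We call $E_{ij}=1+\gamma_{ij}\ge0$ the *excess*, and write $E(P)$ for its sum over a set $P$ of entries. A submatrix of $A$ carries the corresponding submatrix of $\gamma$.

A *mask* $\Gamma$ is a bipartite graph on the rows and columns that contains the support of $A$. Alternate edges of a cycle in $\Gamma$ form two matchings, its *halves*.

**Proposition 1 (Cycle test)** *Let $P$ be a half of a cycle, and consider all nonnegative square matrices on the rows and columns of that cycle that are supported on it. If $\operatorname{per}_\gamma\le\operatorname{per}$ for all of them, then $E(P)\le1$. If $\operatorname{per}_\gamma\ge\operatorname{per}$ for all of them, then $E(P)\ge1$.*

This test sees only one-dimensional faces of the polytope. We show that it is also sufficient, in both directions on the full polytope and from above on every mask.

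## 3. One lower bound for van der Waerden and Bethe

For a probability vector $p$ let $L(p)=\prod_j(1-p_j)^{1-p_j}$. The *compression* $p^{[d]}$ is the flattest probability vector with at most $d$ nonzero entries that majorizes $p$. If $p$ has at most $d$ nonzero entries, then $p^{[d]}=p$. Otherwise let $\theta$ be the unique solution of

$$\sum_j\min\{p_j/\theta,\,1\}=d, \tag{3}$$

keep the entries of $p$ that exceed $\theta$, and fill the rest of the $d$ places with $\theta$. Lemma 11 (appendix) gives

$$L(p^{[d]})\ge\max\{L(p),\ (1-1/d)^{d-1}\},\qquad L(p^{[1]})=1. \tag{4}$$

**Theorem 2 (Compressed Bethe bound)** *Let $A$ be a nonnegative $n\times n$ matrix and let $B\in\mathcal B_n$ have rows $b_1,\dots,b_n$, listed in any order. Then*

$$\boxed{\ \operatorname{per}A\ \ge\ \prod_{ij}\Big(\frac{A_{ij}}{B_{ij}}\Big)^{B_{ij}}\ \prod_{i=1}^n L\big(b_i^{[i]}\big).\ } \tag{5}$$

*The same holds for columns.*

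Each bound in Table 1 comes from discarding part of (5).

Table 1: Classical inequalities contained in Theorem 2.

| Choice of $A$ | Estimate kept | Result |
|---|---|---|
| $A=B$ | $L(b_i^{[i]})\ge(1-1/i)^{i-1}$ | $\operatorname{per}B\ge n!/n^n$ [9, 10] |
| $A=B$, at most $k\le n$ nonzeros per row | the same with $\min\{i,k\}$ on the right | $\operatorname{per}B\ge\frac{k!}{k^k}(1-\frac1k)^{(k-1)(n-k)}$ [12] |
| $A_{ij}=B_{ij}(1-B_{ij})$ | $L(b_i^{[i]})\ge L(b_i)$ | $\operatorname{per}A\ge\prod_{ij}(1-B_{ij})$ [19] |
| any $A$ | $L(b_i^{[i]})\ge L(b_i)$ | $\operatorname{per}A\ge\operatorname{per}_{-1}A$ [13] |

Equality holds at the uniform matrix, since $\prod_{i\le n}(1-1/i)^{i-1}=n!/n^n$. It also holds when $A$ is supported on a Hamilton cycle and $B$ is its Gibbs marginal. Every row then has entries $t$ and $1-t$, so the entropy in (5) is $nh(t)-(n-1)h(t)=h(t)$.

Theorem 2 is a case of a statement about polynomials. A real polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part. It is *multi-affine* if it has degree at most one in each variable.

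**Theorem 3 (Transversal coefficients)** *Let $g$ be stable, multi-affine and homogeneous of degree $n$, with nonnegative coefficients, in variables $x_{ij}$ grouped into blocks $i=1,\dots,n$. Let $T(g)$ be the sum of the coefficients of the monomials that take one variable from each block. For any probability vectors $p_i=(p_{ij})_j$,*

$$T(g)\ \ge\ \inf_{x>0}\frac{g(x)}{\prod_{ij}x_{ij}^{p_{ij}}}\ \prod_{i=1}^nL\big(p_i^{[i]}\big). \tag{6}$$

The proof removes one block at a time. The number of variables that a random monomial takes from a block is distributed as a sum of independent Bernoulli variables, with some vector of means $q$. We show that removing the block costs at most the factor $L(q)$. Two facts constrain $q$. It majorizes the marginals, which gives the Bethe bound. It has at most $i$ entries when $i$ blocks remain, which gives van der Waerden's. Compression uses both facts at once.

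**Corollary 4 (Mixed discriminants)** *Let $A_1,\dots,A_n$ be positive semidefinite $n\times n$ matrices with unit traces and $\sum_iA_i=I$, and let $\lambda_i$ be the spectrum of $A_i$. Then*

$$\partial_{t_1}\cdots\partial_{t_n}\det\Big(\sum_it_iA_i\Big)\ge\prod_iL\big(\lambda_i^{[i]}\big).$$

By (4) this refines the bound $n!/n^n$ of [11].

## 4. Cycles decide the upper bound

Let $A(i|j)$ be $A$ with row $i$ and column $j$ deleted.

**Theorem 5 (Half-cycle criterion)** *For a mask $\Gamma$ and coefficients $\gamma_{ij}\ge-1$, the following are equivalent.*

*(i) Every half $P$ of every cycle of $\Gamma$ has $E(P)\ge1$.*

*(ii) $\operatorname{per}\le\operatorname{per}_\gamma$ on every square submatrix of every nonnegative matrix supported on $\Gamma$.*

*When they hold, $H_{\rm ex}(B)\le H_\gamma(B)$ for all $B\in\mathcal B_n$ supported on $\Gamma$. Moreover, for every nonnegative $A$ supported on $\Gamma$ and every row $i$,*

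$$\boxed{\ \operatorname{per}_\gamma A\ \ge\ \sum_jA_{ij}\operatorname{per}_\gamma A(i|j).\ } \tag{7}$$

Every half has at least two edges, so $\gamma=-1/2$ always qualifies. This is the theorem of Anari and Rezaei [4], conjectured in [6]. On a mask of girth $\ell$ the least valid constant is $-1+2/\ell$.

Inequality (7) also turns the bound into an exact rejection sampler in the manner of [15]. Choose each column with probability equal to its term divided by the left side, continue in the minor, and restart with the leftover probability.

Let $\rho(\Gamma)$ be the least total of nonnegative vertex weights that give every cycle weight at least one. By duality it is the largest fractional packing of cycles with unit vertex capacities.

**Corollary 6 (Cycle packing bounds the Bethe error)** *If $A$ is supported on $\Gamma$, then $\operatorname{per}A\le\mathrm e^{\rho(\Gamma)}\operatorname{per}_{-1}A$. The base $\mathrm e$ cannot be reduced.*

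## 5. All certified coefficients

**Theorem 7 (Classification)** *Let $n\ge2$ and $\gamma_{ij}\ge-1$.*

*(a) $\operatorname{per}_\gamma A\le\operatorname{per}A$ for all nonnegative $n\times n$ matrices if and only if $\sum_iE_{i\sigma(i)}\le1$ for every permutation $\sigma$.*

*(b) $\operatorname{per}_\gamma A\ge\operatorname{per}A$ for all of them if and only if $E_{ij}+E_{kl}\ge1$ whenever $i\ne k$ and $j\ne l$.*

*In particular*

$$\boxed{\ \operatorname{per}_{-(n-1)/n}A\ \le\ \operatorname{per}A\ \le\ \operatorname{per}_{-1/2}A,\ } \tag{8}$$

*and neither constant can be improved at any $n\ge2$.*

One assignment solve therefore decides whether a coefficient matrix certifies a lower bound. The constant $\gamma_n$, derived in [5] from the center of the polytope, turns out to be the threshold set by its longest edges.

## 6. Certified duality maps and their guarantees

Averaging (5) over row orders gives an entropy that is invariant under row and column permutations:

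$$H_\star(B)=H_0(B)+\frac1n\sum_{i=1}^n\sum_{d=1}^n\log L\big(b_i^{[d]}\big). \tag{9}$$

The *duality map* of an entropy $H$ at temperature $\tau$ sends a score $G$ to the maximizer of $\langle G,B\rangle+\tau H(B)$. We take the maximum over the doubly stochastic matrices supported on a mask that has a perfect matching. The mask may be complete.

**Proposition 8 (Certified and globally Lipschitz)** *The entropy $H_\star$ is concave, and on $\mathcal B_n$*

$$\max\{H_{\gamma_n},\ H_0+\log(n!/n^n)\}\ \le\ H_\star\ \le\ H_{\rm ex}.$$

*The duality maps of $H_{\gamma_n}$, $H_\star$ and $H_{\rm ex}$ are all $n/(2\tau)$-Lipschitz in Frobenius norm. On a Hamilton cycle they coincide and attain this constant.*

The bracket also controls marginals, with no restriction on the size of the score.

**Proposition 9 (Accuracy on a mask)** *Let $M$ and $R$ be the exact and Rook marginals on a mask $\Gamma$, at any score and temperature. For $\delta>0$ let $I$ be the set of rows of $R$ whose entries are all at most $\frac12-\delta$. Then*

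$$\sum_{i\in I}\|M_i-R_i\|_1^2\ \le\ 4\rho(\Gamma)/\delta^2 .$$

For girth $\ell$ we have $\rho(\Gamma)\le2n/\ell$, so the sum is at most $8n/(\ell\delta^2)$.

## 7. Rectangular blocks and other degree constraints

Let $\Gamma$ now be any finite loopless graph with a binary variable on each edge. Each vertex $v$ has a nonnegative weight $\psi_v$, not identically zero, on the values $x_v$ of its incident edges. Put $Z=\sum_x\prod_v\psi_v(x_v)$.

Call a weight $\psi$ *admissible* if every law proportional to $\psi(x)\mathrm e^{\langle u,x\rangle}$ has covariance $C\preceq2\operatorname{diag}(C)$. The constraint that exactly $k$ edges be chosen is admissible (Lemma 13, appendix), and positive edge weights can be absorbed into it. This covers weighted $0/1$ matrices with arbitrary row and column sums, as well as perfect matchings of nonbipartite graphs. Define

$$S_\psi(p)=\max_{\mathbb EX=p}\{H(X)+\mathbb E\log\psi(X)\},\qquad \log Z_w=\max_p\Big\{\sum_vS_{\psi_v}(p_v)-\sum_e(1-w_e)h(p_e)\Big\}, \tag{10}$$

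where $H(X)$ is Shannon entropy. The value $Z_0$ is the Bethe partition function.

**Theorem 10 (Cycle reweighting)** *If all vertex weights are admissible and $w\ge0$ has total at least one on every cycle, then $Z\le Z_w\le2^{\sum_ew_e}Z_0$.*

The tree-reweighted bound [24] allows arbitrary vertex weights but needs $1-w$ to lie below a mixture of spanning trees. For constant $w$ on $K_{n,n}$ it asks for $w\ge(1-1/n)^2$, whereas Theorem 10 asks for $w\ge1/4$.

If $\Gamma$ is bipartite and every $\psi_v$ has a stable generating polynomial, then $Z\ge Z_0$ [3, 20]. Degree constraints have this property. Weighted $0/1$ matrices with prescribed margins, on a mask with $m$ edges and girth $\ell$, therefore satisfy

$$Z_0\ \le\ Z\ \le\ 2^{m/\ell}Z_0 .$$

Disjoint unweighted $\ell$-cycles with unit margins attain the upper bound.

## 8. Related work

Eliminating variables from a stable polynomial while tracking its degree is Gurvits's method [12]. Anari and Oveis Gharan [3] and Straszak and Vishnoi [20] derive Bethe bounds from stability by tracking entrywise marginals. Our elimination lemma tracks both. Treating the roots of the size polynomial as a spectrum is familiar from determinantal processes and is developed for stable laws in [1]. The water-filling rule (3) appears in Nikolov's work on subdeterminant maximization [18].

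On the upper side, the closest results are those of Anari and Rezaei [4] and of Dong and Jain [7], who prove the sharp bound $\operatorname{per}\le2^{2n/\ell}\operatorname{per}_{-1}$ at girth $\ell$. Their base is better than that of Corollary 6 when only the girth is known. Theorem 5 adapts to the marginals and to the location of the cycles. Distributing entropy terms among vertices is a standard way to prove concavity [14], and monotonicity under conditioning is known for tree-reweighted bounds [25]. Our proof combines these ideas with Vontobel's concavity theorem [22]. Entrywise fractional coefficients are used to design sampling proposals in [21].

Recent deterministic algorithms improve on the Bethe approximation ratio [2, 8, 16, 17]. They address computation, while our question is which explicit entropies are valid bounds.

## 9. Limitations

Theorem 2 improves on the Bethe bound by at most a polynomial factor, and none of our results lowers the worst-case exponential approximation ratio. Lower bounds are classified for the complete mask only, and coefficients below $-1$ are not treated. For general margins we prove a new upper bound but no compressed lower bound. Proposition 9 is informative when $\rho(\Gamma)$ is small compared with $n$, so it does not explain the accuracy on dense scores observed in [5].

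## Appendix A. Compression and block elimination

We use the following standard facts [23]. A stable polynomial remains stable, or becomes zero, under positive rescaling of variables, identification of variables, differentiation, and substitution of a real value. A coefficientwise limit of stable polynomials of bounded degree is stable or zero. Products of linear forms with nonnegative coefficients are stable or zero, as are the polynomials $\det(\sum_kx_kV_k)$ with $V_k\succeq0$.

For probability vectors padded with zeros, write $p\prec q$ if for every $k$ the $k$ largest entries of $q$ sum to at least the $k$ largest entries of $p$. The function $(1-x)\log(1-x)$ is convex and vanishes at zero, so Karamata's inequality gives $L(p)\le L(q)$ whenever $p\prec q$.

**Lemma 11 (Compression is extremal)** *We have $p\prec p^{[d]}$. If $p\prec q$ and $q$ has at most $d$ nonzero entries, then $p^{[d]}\prec q$. Consequently (4) holds.*

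**Proof** The first two claims are trivial if $p$ has at most $d$ nonzero entries. Otherwise sort $p$ decreasingly and let $r$ entries exceed $\theta$. By (3), $r<d$ and $\sum_{j>r}p_j=(d-r)\theta$. The sorted partial sums of $p^{[d]}$ agree with those of $p$ up to $r$, and then rise linearly to one at $d$. They dominate those of $p$, because $p_j\le\theta$ for $j>r$.

The sorted partial sums of $q$ form a concave sequence, dominate those of $p$ up to $r$, and equal one at $d$. They therefore dominate the linear part as well. Finally, $p^{[d]}$ majorizes the uniform vector on $d$ points, and $p^{[1]}=(1)$. ■

**Lemma 12 (One block)** *Let $u(y_1,\dots,y_m)$ be stable and multi-affine of total degree at most $d$, with nonnegative coefficients. Let $c_j$ be the coefficient of the monomial $y_j$. For every probability vector $p$,*

$$\sum_jc_j\ \ge\ L(p^{[d]})\,K,\qquad K=\inf_{y>0}\frac{u(y)}{y^p},\quad y^p=\prod_jy_j^{p_j}.$$

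**Proof** Assume $K>0$. Products and sums involving division by $p_j$ run over $p_j>0$.

*Scaling.* Take a minimizing sequence $y^{(s)}$. The polynomials $u(y^{(s)}\circ y)/u(y^{(s)})$, with $\circ$ the entrywise product, have nonnegative coefficients summing to one. Along a subsequence they converge to a stable multi-affine polynomial $v$ of degree at most $d$. It satisfies $v(y)\ge y^p$ for $y>0$, with equality at $\mathbf 1$, so $\partial_jv(\mathbf 1)=p_j$.

Let $\mu_j=\lim_sc_jy_j^{(s)}/u(y^{(s)})$ be the linear coefficients of $v$. The weighted AM–GM inequality and passage to the limit give

$$\sum_jc_j\ \ge\ \prod_j(c_j/p_j)^{p_j}\ =\ K\prod_j(\mu_j/p_j)^{p_j}. \tag{11}$$

*The spectrum.* Put $\varphi(t)=v(t\mathbf 1)$ and $\varphi_j(t)=(\partial_jv)(t\mathbf 1)$. The polynomial $\varphi$ has only real roots $t_k\le0$, at most $d$ of them with multiplicity, and $\varphi(1)=\varphi'(1)=1$. With $q_k=1/(1-t_k)\in(0,1]$ this means

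$$\varphi(t)=\prod_k(1-q_k+q_kt),\qquad\sum_kq_k=1.$$

Fix all variables except $y_j$ in the open upper half-plane. Then $\partial_jv/v$ is either zero or $1/(y_j-\zeta)$ with $\operatorname{Im}\zeta\le0$. Hence the real rational function $\varphi_j/\varphi$ has nonpositive imaginary part on the upper half-plane. Its poles are therefore simple, with positive residues.

Since $v$ is multi-affine with nonnegative coefficients, $0\le t\varphi_j(t)\le\varphi(t)$ for $t>0$. So $\varphi_j/\varphi$ vanishes at infinity, and

$$\frac{\varphi_j(t)}{\varphi(t)}=\sum_k\frac{W_{jk}}{t-t_k},\qquad W_{jk}\ge0,\qquad\sum_kW_{jk}\le1, \tag{12}$$

where each residue is divided equally among equal roots. The identity $\sum_j\varphi_j=\varphi'$ gives $\sum_jW_{jk}=1$. Multiplying (12) by $\varphi$ and evaluating at $t=1$ and $t=0$ yields

$$p_j=\sum_kW_{jk}q_k,\qquad\mu_j=\sum_kW_{jk}q_k\prod_{l\ne k}(1-q_l). \tag{13}$$

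*Conclusion.* By the first identity, any $r$ entries of $p$ sum to $\sum_ka_kq_k$ with $0\le a_k\le1$ and $\sum_ka_k\le r$. Thus $p\prec q$, and Lemma 11 gives $L(q)\ge L(p^{[d]})$.

The products in (13) are positive, since $q_l=1$ is possible only if $q$ has one entry. Jensen's inequality with weights $W_{jk}q_k/p_j$ gives

$$\sum_jp_j\log\frac{\mu_j}{p_j}\ \ge\ \sum_kq_k\sum_{l\ne k}\log(1-q_l)\ =\ \sum_l(1-q_l)\log(1-q_l)\ =\ \log L(q).$$

Substituting into (11) proves the lemma. ■

**Transversal coefficients (Theorem 3).** Let $x_i$ denote the $i$-th block. Set $g_n=g$ and

$$g_{i-1}(x_1,\dots,x_{i-1})=\partial_t\,g_i(x_1,\dots,x_{i-1},t\mathbf 1)\big|_{t=0}.$$

Each $g_i$ is zero or is stable, multi-affine and homogeneous of degree $i$, with nonnegative coefficients. Also $g_0=T(g)$.

Fix positive $x_1,\dots,x_{i-1}$ and apply Lemma 12, with $d=i$, to $g_i$ as a polynomial in $x_i$. Its linear coefficients sum to $g_{i-1}$, so

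$$g_{i-1}(x_1,\dots,x_{i-1})\ \ge\ L(p_i^{[i]})\inf_{x_i>0}\frac{g_i(x_1,\dots,x_i)}{x_i^{p_i}}.$$

This also holds if $g_i=0$. Divide by $\prod_{k<i}x_k^{p_k}$, take the infimum, and chain the $n$ inequalities. ■

**Permanents (Theorem 2).** Take $g=\prod_j\sum_iA_{ij}x_{ij}$ and $p_i=b_i$, so that $T(g)=\operatorname{per}A$. Each column of $B$ sums to one, so AM–GM gives $\sum_iA_{ij}x_{ij}\ge\prod_i(A_{ij}x_{ij}/B_{ij})^{B_{ij}}$. The infimum in (6) is therefore at least $\prod_{ij}(A_{ij}/B_{ij})^{B_{ij}}$. If $g=0$, both sides of (5) vanish. Reordering rows and transposing give the other forms. ■

**Mixed discriminants (Corollary 4).** Write $A_i=\sum_j\lambda_{ij}v_{ij}v_{ij}^*$ with unit eigenvectors, and take $g=\det(\sum_{ij}x_{ij}\lambda_{ij}v_{ij}v_{ij}^*)$. By Cauchy–Binet, $g$ is multi-affine with nonnegative coefficients, and $T(g)$ is the mixed derivative in the statement. We have $g(\mathbf 1)=1$ and $\partial_{ij}g(\mathbf 1)=\lambda_{ij}$. Since $\log g$ is convex in $\log x$, the infimum in (6) with $p_i=\lambda_i$ equals one. ■

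## Appendix B. Splitting inequalities

The *Jensen gap* of a function $F$ at a random point $p$ is $F(\mathbb Ep)-\mathbb EF(p)$. It is linear in $F$ and nonnegative for concave $F$.

**Lemma 13 (Two concavity properties)** *On the convex hull of the support of $\psi$:*

*(a) $S_\psi(p)-h(p_e)$ is concave for each coordinate $e$.*

*(b) If $\psi$ is admissible, then $S_\psi(p)-\frac12\sum_eh(p_e)$ is concave.*

*The indicator of $\sum_ex_e=k$ is admissible.*

**Proof** The function in (a) is the maximum of $H(X\mid X_e)+\mathbb E\log\psi(X)$ over laws with mean $p$. This objective is concave in the law, so its maximum is concave in $p$.

For (b), $S_\psi$ is concave and upper semicontinuous on a polytope, hence continuous. It suffices to work in the relative interior. There the maximizing law is an exponential tilt of $\psi$, and the range of its covariance $C$ is the direction space of the polytope.

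Put $D=\operatorname{diag}(C)$, with pseudoinverse $D^+$. Along a direction $Cu$, the second derivative of $S_\psi$ is $-u^\top Cu$, and that of $\sum_eh(p_e)$ is $-u^\top CD^+Cu$. The matrices $C^{1/2}D^+C^{1/2}$ and $(D^+)^{1/2}C(D^+)^{1/2}$ have the same nonzero eigenvalues, and these are at most two by admissibility. Thus $CD^+C\preceq2C$, which proves (b).

Under a tilt of the constraint $\sum_ex_e=k$, the covariance of two distinct coordinates has the sign of $s_ks_{k-2}-s_{k-1}^2$. Here $s_r$ is the $r$-th elementary symmetric polynomial in the remaining tilt weights. By Newton's inequalities this is nonpositive. The rows of $C$ sum to zero, so $2D-C$ is diagonally dominant and positive semidefinite. ■

For $k=1$ we have $S_\psi(p)=\sum_e\eta(p_e)$. Lemma 13 then says that the following functions are concave on the simplex:

$$\sum_{e'\ne e}\eta(p_{e'})-\eta(1-p_e),\qquad\sum_e\big[\eta(p_e)-\eta(1-p_e)\big]. \tag{14}$$

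Concavity of the second is Vontobel's theorem [22].

**Lemma 14 (Splitting a row)** *Assume (i) of Theorem 5 and fix a row $r$. Let $\pi$ be a probability vector on a set of columns. For each of these columns $j$, let $B^{(j)}\in\mathcal B_n$ be supported on $\Gamma$, with $B^{(j)}_{rj}=1$. Then*

$$H_\gamma\Big(\sum_j\pi_jB^{(j)}\Big)\ \ge\ \sum_j\pi_jH_\gamma(B^{(j)})+\sum_j\eta(\pi_j).$$

**Proof** Draw $j$ from $\pi$. For each edge $e$ of $\Gamma$, let $\alpha_e\ge0$ and $\beta_e\ge0$ be the Jensen gaps of $\eta(B_e)$ and $\eta(1-B_e)$. The edges at $r$ have $\sum_{e\ni r}\alpha_e=\sum_j\eta(\pi_j)$. The claim is therefore

$$\sum_e(1-E_e)\beta_e\ \le\ \sum_{e\not\ni r}\alpha_e. \tag{15}$$

*An inequality at each vertex.* For the edges at one vertex, (14) gives

$$\beta_e\le\sum_{e'\ne e}\alpha_{e'},\qquad\sum_e\beta_e\le\sum_e\alpha_e.$$

It follows that for nonnegative numbers $a_e,b_e$ on these edges,

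$$b_e\le a_{e'}\ \text{ for all }e\ne e'\quad\Longrightarrow\quad\sum_eb_e\beta_e\le\sum_ea_e\alpha_e. \tag{16}$$

To see this, fix a level $s\ge0$. If exactly one $b_e$ exceeds $s$, then all other $a_{e'}$ do, and the first inequality applies. If at least two exceed $s$, then every $a_{e'}$ does, and the second applies. Integrating over $s$ gives (16).

*Multipliers.* Consider walks in $\Gamma$ that start at $r$ and never reverse the preceding step, including the empty walk. The *cost* of a walk is the total excess of its steps from a row to a column. For each edge $e$ define three numbers in $[0,1]$.

- $y_e$ is the least cost of a walk that ends at the row of $e$ and does not have $e$ as its last edge, truncated at one.
- $x_e$ is defined in the same way for walks that end at the column of $e$.
- $z_e=\min\{1,\ y_e+E_e\}$.

The value is one if there is no such walk. Extending a walk by one edge shows that $y_e\le x_{e'}$ for distinct edges at a row, and that $x_{e'}\le z_e$ for distinct edges at a column.

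Suppose $e\ni r$. The empty walk gives $y_e=0$. Any walk counted in $x_e$ can be extended by $e$, at no cost, to return to $r$. The first repeated vertex of the extended walk closes a cycle, whose row-to-column steps form one of its halves. By (i) and $E\ge0$ the cost is at least one. Hence $x_e=1$.

*Summation.* Apply (16) with $(a,b)=(x,y)$ at every row other than $r$, and with $(a,b)=(1-x,1-z)$ at every column. Since $y_e=0$ and $x_e=1$ on the edges at $r$, the sum of these inequalities is

$$\sum_e(y_e+1-z_e)\beta_e\ \le\ \sum_{e\not\ni r}\alpha_e.$$

As $y_e+1-z_e\ge1-E_e$, this proves (15). ■

**Half-cycle criterion (Theorem 5).** Proposition 1 shows that (ii) implies (i). Assume (i), and give the empty matrix the value one.

For each $j$ with a positive term on the right of (7), take a maximizer for $A(i|j)$ and extend it to $B^{(j)}$ by placing a one at $(i,j)$. The added entries are zeros and a one, so they do not change $H_\gamma$. Choose $\pi$ proportional to these positive terms. By Lemma 14, the objective in (2) at $\sum_j\pi_jB^{(j)}$ is at least their sum. This proves (7), which is trivial if no term is positive. Condition (i) passes to submatrices, so induction on the Laplace expansion gives (ii).

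For the entropy statement, take a random perfect matching of $\Gamma$ and condition on the partner of one row. Lemma 14, the chain rule, and induction on the number of rows with a nonconstant partner bound its entropy by $H_\gamma$ of its mean. ■

**Cycle packing (Corollary 6).** Let $a_i,b_j$ be optimal weights on rows and columns, and put $E_{ij}=a_i+b_j$. A half of a cycle covers each of the cycle's vertices once, so (i) holds. Since $\eta(1-x)\le x$, every $B\in\mathcal B_n$ supported on $\Gamma$ satisfies

$$H_{\rm ex}(B)\ \le\ H_\gamma(B)\ \le\ H_{-1}(B)+\rho(\Gamma). \tag{17}$$

The bound follows from (1).

For sharpness, join one row to one column by $m\ge2$ internally disjoint paths of length three, with unit weights. Then $\rho=1$ and the permanent is $m$. A doubly stochastic matrix on this graph is determined by the probability vector $p$ in the distinguished row. Its Bethe entropy is $\sum_j[\eta(p_j)-\eta(1-p_j)]$, which by (14) and symmetry is largest at uniform $p$. The ratio $\operatorname{per}/\operatorname{per}_{-1}$ is thus $(1-1/m)^{-(m-1)}$, and it tends to $\mathrm e$. ■

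**Cycle reweighting (Theorem 10).** Assume $Z>0$, and let $F$ be the objective defining $\log Z_w$. Fix an edge $e_0$ and a random feasible point whose $e_0$-coordinate lies in $\{0,1\}$. Let $J_v$ and $I_e$ be the Jensen gaps of $S_{\psi_v}$ and $h(p_e)$. Then $I_{e_0}$ is the entropy of that coordinate. We claim that the Jensen gap of $F$ is at least $I_{e_0}$.

Give the edges lengths $w$, and let $d(v)$ be the distance from the midpoint of $e_0$ to $v$. In the component of $e_0$, take a shortest-path tree from this midpoint, with $e_0$ as the parent edge of both its endpoints. Put $m_v=\max\{0,\frac12-d(v)\}$, which is zero outside this component. Combining parts (a) and (b) of Lemma 13 with weights $2m_v$ and $1-2m_v$ gives

$$J_v\ \ge\ 2m_vI_{\mathrm{parent}(v)}+\big(\tfrac12-m_v\big)\sum_{e\ni v}I_e .$$

Sum over $v$ and consider the coefficient of $I_e$ for $e=uv$.

- If $e=e_0$, it is $1+m_u+m_v\ge2-w_e$.
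- If $e\ne e_0$ is the parent edge of $v$, it is $1+m_v-m_u\ge1-w_e$.
- Otherwise it is $1-m_u-m_v$, which is also at least $1-w_e$. If one of $m_u,m_v$ vanishes, this follows from $|m_u-m_v|\le w_e$. If both are positive, $e$ closes a cycle with the tree, so $1\le d(u)+d(v)+w_e=1-m_u-m_v+w_e$.

Hence $\sum_vJ_v-\sum_e(1-w_e)I_e\ge I_{e_0}$, as claimed.

Now reveal the edges of a Gibbs configuration $X$ one at a time, and apply the claim to the successive conditional means. At a single configuration $F(x)=\sum_v\log\psi_v(x_v)$. The chain rule gives

$$F(\mathbb EX)\ge H(X)+\mathbb E\sum_v\log\psi_v(X_v)=\log Z .$$

The second inequality of the theorem follows from $h\le\log2$. ■

## Appendix C. The classification

**Cycle test (Proposition 1).** Let $Q$ be the other half. The doubly stochastic matrices on the cycle are $B_t=(1-t)P+tQ$. The Bethe terms cancel, leaving

$$H_\gamma(B_t)=E(P)\,\eta(t)+E(Q)\,\eta(1-t). \tag{18}$$

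Choose weights with product one on $P$ and product $s>0$ on $Q$. Then

$$\log\operatorname{per}=\max_t\{t\log s+h(t)\},\qquad\log\operatorname{per}_\gamma=\max_t\{t\log s+H_\gamma(B_t)\}.$$

Both entropies are continuous and concave in $t$. By concave duality, an inequality between these maxima for all $s$ gives the same inequality between (18) and $h(t)$ for all $t$. Divide by $\eta(t)$ and let $t\downarrow0$, noting that $\eta(1-t)/\eta(t)\to0$. ■

**Classification (Theorem 7).** Every permutation is a half of a Hamilton cycle of $K_{n,n}$, so Proposition 1 gives necessity in (a).

For sufficiency, duality for maximum-weight bipartite matching supplies $a_i,b_j\ge0$ with $E_{ij}\le a_i+b_j$ and $\sum_ia_i+\sum_jb_j\le1$. Increase one of them so that the total is one. Fix $B\in\mathcal B_n$ supported on the support of $A$. If none exists, both sides vanish. List row $i$ first in Theorem 2 and use (4) to get

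$$\log\operatorname{per}A\ \ge\ \langle\log A,B\rangle+H_{-1}(B)+\sum_j\eta(1-B_{ij}).$$

The same holds for each column. Averaging these $2n$ inequalities with weights $a_i$ and $b_j$ gives $\log\operatorname{per}A\ge\langle\log A,B\rangle+H_\gamma(B)$.

In (b), two entries in distinct rows and columns form a half of a 4-cycle. Apply Proposition 1 to that cycle, padded by a permutation matrix on the other rows and columns, to get necessity. Conversely, every half of a cycle contains two such entries, so Theorem 5 gives sufficiency. For constant $\gamma$ the two conditions read $n(1+\gamma)\le1$ and $2(1+\gamma)\ge1$. ■

## Appendix D. Duality maps

**Certified maps (Proposition 8).** The lower bounds on $H_\star$ follow from (4). Averaging the logarithm of (5) over row orders gives $\log\operatorname{per}A\ge\langle\log A,B\rangle+H_\star(B)$ for every positive $A$. By concave duality in (1), this is $H_\star\le H_{\rm ex}$.

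*Concavity.* Put $F_d(p)=\sum_j\eta(p_j)+\log L(p^{[d]})$, so that $H_\star=\frac1n\sum_{i,d}F_d(b_i)$. The function $F_1$ is Shannon entropy, and $F_n$ is concave by (14). Let $2\le d<n$.

For a set $I$ of $r<d$ coordinates, put $s=\sum_{j\notin I}p_j$ and $\theta=s/(d-r)$. Consider the polytope on which $p_j\ge\theta$ for $j\in I$ and $p_j\le\theta$ for $j\notin I$. These polytopes cover the simplex. On each of them $q=p^{[d]}$ is linear in $p$, and

$$F_d(p)=\sum_{k=1}^d\big[\eta(q_k)-\eta(1-q_k)\big]+\sum_{j\notin I}p_j\log\frac s{p_j}-s\log(d-r).$$

Each of the three terms is continuous and concave there. In the open simplex, the partial derivative of $\log L(q)$ in $p_j$ is $-1-\log(1-\max\{p_j,\theta\})$. It agrees on overlapping pieces because (3) determines $\theta$. Thus $F_d$ is continuously differentiable and piecewise concave along interior segments. It is therefore concave, including on the boundary by continuity.

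*Lipschitz constant.* Both $H_\star-H_0/n$ and $H_{\gamma_n}-H_0/n=(1-1/n)H_{-1}$ are concave. For a probability vector $b$ and a direction $z$ with zero sum,

$$\sum_jz_j^2/b_j\ \ge\ \|z\|_1^2\ \ge\ 2\|z\|_2^2. \tag{19}$$

So both entropies are $(2/n)$-strongly concave, and their duality maps are $n/(2\tau)$-Lipschitz.

The Jacobian of the exact map is $1/\tau$ times the Gibbs covariance. Two permutation matrices are at squared Frobenius distance at most $2n$. A unit linear statistic therefore has range at most $\sqrt{2n}$ and variance at most $n/2$.

On a Hamilton cycle all three entropies equal $h(t)$. At $t=1/2$ the statistic in the unit direction $(Q-P)/\sqrt{2n}$ has variance exactly $n/2$. ■

**Accuracy (Proposition 9).** Let $A=\mathrm e^{G/\tau}$ on the mask and zero elsewhere, and put $\Phi(B)=\langle G/\tau,B\rangle+H_{\gamma_n}(B)$. By (8), (1) and (17),

$$\Phi(R)\ \le\ \log\operatorname{per}A\ =\ \langle G/\tau,M\rangle+H_{\rm ex}(M)\ \le\ \Phi(M)+\rho(\Gamma).$$

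The function $\phi(s)=\Phi(R+s(M-R))$ is concave on $[0,1]$, smooth inside, and largest at zero. Hence

$$\rho(\Gamma)\ \ge\ \phi(0)-\phi(1)\ \ge\ \int_0^1(1-s)\,(-\phi''(s))\,ds .$$

Write $z=M_i-R_i$ and $b=R_i+sz$. Row $i$ contributes at least $\sum_jz_j^2\big(\frac1{b_j}-\frac1{1-b_j}\big)$ to $-\phi''(s)$, where the sum runs over $z_j\ne0$. This is nonnegative by (14).

If $i\in I$ and $s\le\delta/2$, then $b_j\le(1-\delta)/2$, so $\frac1{b_j}-\frac1{1-b_j}\ge\delta/b_j$. By (19) the contribution is then at least $\delta\|z\|_1^2$. Since $\int_0^{\delta/2}(1-s)\,ds\ge\delta/4$, the proposition follows. ■
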